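# Approximating consistent sets with conflict number $C$ takes time $n^{\Theta(C)}$ under the randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berman and Jeong select consistent sets of protein secondary structures using a general lemma: in a graph with conflict number $C$, a maximum weight independent set can be approximated with ratio $C$. Without further information about the graph, this takes time $n^{C+O(1)}$.

We show that the exponent is optimal up to a constant factor, even if an almost polynomial ratio is acceptable. Assume the randomized Exponential Time Hypothesis. For every $\varepsilon>0$ there is $\delta>0$ such that, for every large constant $C$, no algorithm with running time $O(n^{\delta C})$ has ratio $2^{(\log n)^{1-\varepsilon}}$ on graphs with conflict number at most $C$. The bound also applies to extending a set of accepted $\beta$-sheets under metric consistency. The reduction uses no PCP theorem.

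## 1 Introduction

A predictor of secondary structures proposes many $\alpha$-helices and $\beta$-sheets, some of which exclude each other. If we join the conflicting pairs by edges, choosing among the proposals becomes an independent set problem. Berman and Jeong [7] handle two versions of this problem in the same way. They bound the *conflict number* $C$ of the graph, and then apply a local ratio algorithm with approximation ratio $C$ [7, Lemma 2].

In each step this algorithm needs a node whose remaining neighbors contain no independent set of size $C+1$. For the consistency rules of [7], a smallest structure is such a node. For other rules one can search for it by trying all sets of size $C+1$. The lemma assumes that $C$ is a constant, and its running time is $n^{C+O(1)}$. For $C=24$, their bound for metric consistency, such a search is useless in practice.

Berman and Jeong suggest adding further consistency rules, and accepting the unambiguous predictions before optimizing over the others. After such changes a smallest structure need not be a good node. This raises the question whether a small conflict number is helpful by itself. For instance, could an algorithm with running time $f(C)\,n^{O(1)}$ achieve ratio $2^C$, or $C\log n$?

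We show that it cannot, assuming the randomized Exponential Time Hypothesis (ETH). Time $n^{\Omega(C)}$ is necessary even for ratio $2^{(\log n)^{1-\varepsilon}}$ and unit weights (Theorem 2). Thus all ratios from $C$ to $2^{(\log n)^{1-\varepsilon}}$ have complexity $n^{\Theta(C)}$. We also show that the hard graphs occur in the metric model of [7] once some predictions are accepted (Corollary 2).

The conflict number was studied under other names by Akcoglu et al. [1] and by Ye and Borodin [18], and it is now usually called the inductive independence number. Computing it exactly is coW[1]-hard [6, 18], and Halldórsson and Tonoyan [14] studied how to compute the corresponding orderings. Hardness of recognition, however, does not exclude an algorithm that merely relies on the conflict number being small. Lee and Manurangsi [16] showed under Gap-ETH that time $f(C)\,n^{O(1)}$ does not suffice for ratio $o(C)$ in $K_{1,C+1}$-free graphs. These graphs have conflict number at most $C$, but the greedy algorithm has ratio $C$ on them, so they cannot give a bound above $C$.

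The closest results concern parameterized clique in unrestricted graphs. Chalermsook et al. [10] proved under Gap-ETH, a stronger hypothesis than ETH, that distinguishing clique number below $C$ from any larger constant takes time $n^{\Omega(C)}$. Under ETH, Guruswami et al. [13] obtained time $n^{C^{1-o(1)}}$ for constant ratios, and Bafna et al. [2] reduced the loss in the exponent to a polylogarithmic factor. Two recent preprints exclude fixed-parameter algorithms with a ratio polynomial in the clique size [19] and, under the $k$-Clique Hypothesis, with any nontrivial ratio [20].

These statements do not bound the conflict number of the instances that have a large solution, and that is the property we need. For example, two large independent sets that are completely joined to each other already force a large conflict number. We construct graphs in which *all* independent sets of size at least $C$ lie inside one independent set of almost polynomial size.

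Several of our tools are standard. The graph of local views comes from Feige et al. [11], and the comparison of rows and columns of a bivariate polynomial from verifiable secret sharing [3]. Exact interpolation is also used for clique in [20]. The embeddings of Lemma 3 are due to Cascudo et al. [9], and multiplication by encoded coefficients appears in [13]. Ben-Sasson et al. [4] combined tensor products of algebraic geometry codes with routing to obtain proofs of linear length. The step that appears to be new is to take the evaluation points from several large subfields of one field, with one subfield for each tensor direction. This keeps the encoding of linear size, while any $C$ out of almost polynomially many views verify it exactly.

## 2 Conflict number and unique solutions

We use the notation of [7]. For a set of nodes $A$, let $\iota(A)$ be the largest size of an independent subset of $A$. Let $N(u,A)$ consist of $u$ and its neighbors in $A$. The conflict number is
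$$C(G)=\max_{\emptyset\ne A\subseteq V(G)}\ \min_{u\in A}\ \iota(N(u,A)).$$
We write $\iota(G)$ for $\iota(V(G))$ and $[r]$ for $\{1,\dots,r\}$. Logarithms are binary, and $0<\varepsilon<1$.

**Lemma 1.** *Suppose that $G$ has an independent set $S$, possibly empty, that contains every independent set with at least $C$ nodes. Then $C(G)\le C$.*

**Proof.** If $A$ is disjoint from $S$, then $\iota(A)<C$. Otherwise choose $u\in A\cap S$. An independent subset of $N(u,A)$ either equals $\{u\}$ or is disjoint from $S$, so it has at most $C$ nodes. □

ETH states that for some $c>0$, no deterministic algorithm decides 3-SAT with $v$ variables in time $O(2^{cv})$. The randomized ETH states the same for algorithms with error probability at most $1/3$.

**Lemma 2.** *Assume the randomized ETH. For some $c>0$, no randomized algorithm decides in time $O(2^{cm})$ the satisfiability of 3-CNF formulas that have $m$ clauses and at most one satisfying assignment.*

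**Proof.** Calabro et al. [8] proved that if 3-SAT with at most one satisfying assignment can be solved in randomized time $O(2^{\gamma v})$ for every $\gamma>0$, then so can 3-SAT. The sparsification lemma [15] rewrites a 3-CNF formula, in time $2^{\gamma v}v^{O(1)}$, as a disjunction of at most $2^{\gamma v}$ 3-CNF formulas on the same variables, each with $O_\gamma(v)$ clauses. If the original formula has at most one satisfying assignment, so does each of these. Algorithms with running time $O(2^{cm})$ for every $c>0$, repeated to reduce the error, would therefore contradict the randomized ETH. □

## 3 Algebraic representation of formulas

Let $B$ be the field with four elements. For vectors $x,y$ over $B$, let $x*y$ be their coordinatewise product. We need two known facts, which are proved in the Appendix in the exact form that we use.

**Lemma 3** (cf. [9]). *Let $r\ge1$, and let $E$ be an extension of $B$ of degree at least $11r$. There are $B$-linear maps $\varphi:B^r\to E$ and $\psi:E\to B^r$ such that $\psi(\varphi(x)\varphi(y))=x*y$ for all $x,y$.*

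**Lemma 4** (cf. [5]). *Every permutation of a finite set $I_1\times\dots\times I_h$ is a product of $2h-1$ permutations, each of which changes only one fixed coordinate. They can be found in polynomial time.*

### 3.1 Fields and directions

Fix integers $h\ge3$ and $k\ge1$. Consider a 3-CNF formula with $m$ clauses, where $m$ is sufficiently large in terms of $h$ and $k$. Let $r$ be the least integer with $k^2r^h\ge3m$. Then $k^2r^h\le6m$.

By the prime number theorem there are distinct primes $d_1,\dots,d_h$ between $11r$ and $22r$. Let $F_j$ be the extension of $B$ of degree $d_j$. All tensor products below are over $B$. Since the degrees are pairwise coprime,
$$F=F_1\otimes\dots\otimes F_h\qquad\text{and}\qquad K_j=\bigotimes_{i\ne j}F_i\subset F$$
are fields. Put $q=2^{r^{h-1}}$. Then
$$\log|F|\le2(22r)^h,\qquad |K_j|\ge q,\qquad \log q\ge(m/k^2)^{1-1/h}.\tag{1}$$

We factor the ring of bivariate polynomials as
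$$F[X,Y]=R_1\otimes\dots\otimes R_h,\qquad R_1=F_1[X],\quad R_2=F_2[Y],\quad R_j=F_j\ \ (j\ge3).$$
A *$j$-map* is a $B$-linear map of $F[X,Y]$ to itself that is the tensor product of a linear map on $R_j$ with the identity on the other factors. Let $\mathcal P$ be the space of polynomials with degree less than $2k$ in each variable.

### 3.2 Encoding of vectors

Let $I_1=I_2=[k]\times[r]$, let $I_j=[r]$ for $j\ge3$, and let $I=I_1\times\dots\times I_h$. Thus $|I|\ge3m$. We define $B$-linear maps $\varphi_j:B^{I_j}\to R_j$ and $\psi_j:R_j\to B^{I_j}$, starting from the maps $\varphi,\psi$ that Lemma 3 gives for $F_j$.

For $j\ge3$ we take these maps themselves. For $j=1,2$ we choose distinct $\theta_1,\dots,\theta_k\in F_j$ and split a vector $x$ into blocks $x_1,\dots,x_k\in B^r$. Then $\varphi_j(x)$ is the polynomial of degree less than $k$ with value $\varphi(x_i)$ at $\theta_i$, and $\psi_j(P)$ has the blocks $\psi(P(\theta_i))$. In every case $\psi_j(\varphi_j(x)\varphi_j(y))=x*y$.

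Let $\Phi=\varphi_1\otimes\dots\otimes\varphi_h$ and $\Psi=\psi_1\otimes\dots\otimes\psi_h$. For $x,y\in B^I$ we have
$$\Psi(\Phi(x)\Phi(y))=x*y,$$
because both sides are bilinear and they agree on pure tensors. Taking the all-ones vector for $y$ shows that $\Phi$ is injective, and the same argument applies to each $\varphi_j$. The polynomial $\Phi(x)$ has degree less than $k$ in each variable.

Let $\eta_j$ be the $j$-map defined by $\varphi_j\psi_j$. It maps $\mathcal P$ into $\mathcal P$. The composition $\eta=\eta_h\cdots\eta_1$ equals $\Phi\Psi$. Hence its values lie in the image of $\Phi$, and
$$\Phi(x*y)=\eta\big(\Phi(x)\Phi(y)\big).\tag{2}$$

We can also express a permutation $\lambda$ of $I$ that changes only coordinate $j$. For $t\in I_j$, let $\mu_t\in B^I$ be the indicator vector of $\{i:\lambda(i)_j=t\}$. Let $x^{(t)}(i)$ be the entry of $x$ at the index obtained from $i$ by setting coordinate $j$ to $t$. Then
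$$x\circ\lambda=\sum_{t\in I_j}\mu_t*x^{(t)}.$$
The linear map $x\mapsto x^{(t)}$ acts only on the tensor factor $B^{I_j}$. Since $\varphi_j$ is injective, there is a $j$-map $T_t$ with $T_t\Phi(x)=\Phi(x^{(t)})$ for all $x$. By (2),
$$\Phi(x\circ\lambda)=\eta\Big(\sum_{t\in I_j}\Phi(\mu_t)\cdot T_t\Phi(x)\Big).\tag{3}$$

### 3.3 Equations

We consider systems whose unknowns range over $\mathcal P$. An equation has one of the forms
$$P=Q\cdot Q'\qquad\text{or}\qquad P=W_0+\sum_tW_t\cdot T_t(Q).\tag{4}$$
Here $P,Q,Q'$ are unknowns, not necessarily distinct, and $W_0,W_t\in\mathcal P$ are constants. All maps $T_t$ in one equation are $j$-maps for the same $j$, which we call the *direction* of the equation. Equations of the first form get direction 1.

**Lemma 5.** *There is a system of $O(h^2)$ equations of the forms (4), with $s=6h(h+1)+2$ unknowns, whose solutions are in bijection with the satisfying assignments of the formula.*

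**Proof.** Write each clause with exactly three literals, repeating literals if necessary. Identify the $3m$ occurrences of literals with distinct elements of $I$. Let $\pi$ permute cyclically the occurrences of each variable, and let $\rho$ permute cyclically the three occurrences in each clause. Both permutations fix the unused indices. Let $e\in B^I$ be the indicator vector of the positive occurrences.

For $x\in B^I$ put $y=x+e$ and $z=y*(y\circ\rho)$, and consider the conditions
$$x=x*x,\qquad x=x\circ\pi,\qquad z*(z\circ\rho)=0.\tag{5}$$
The first two say that $x$ is a 0-1 vector that gives the same value to all occurrences of a variable. Then $y$ equals 1 at an occurrence exactly when its literal is false. The third condition says that no clause has three false literals, and that $x$ vanishes at the unused indices. So the solutions of (5) correspond bijectively to the satisfying assignments.

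We start with an unknown $P_1$, intended to be $\Phi(x)$, and compute the encodings of
$$x*x,\quad x\circ\pi,\quad y,\quad y\circ\rho,\quad z,\quad z\circ\rho,\quad z*(z\circ\rho).$$
Each step introduces one new unknown and defines it from earlier ones by an equation (4). Adding $\Phi(e)$ takes one step. By (2), a product takes $h+1$ steps: one multiplication, followed by $\eta_1,\dots,\eta_h$. By (3) and Lemma 4, a permutation takes $(2h-1)(h+1)$ steps. With three products and three permutations we get $s$ unknowns. Finally, we add three equations stating that the first two results equal $P_1$ and that the last one equals 0.

If $x$ satisfies (5), the computation from $P_1=\Phi(x)$ stays in $\mathcal P$ and gives a solution. Conversely, every solution has $P_1=\eta(P_1^2)$, so $P_1=\Phi(x)$ for a unique $x$. The other unknowns are determined by $P_1$. Since $\Phi$ is injective, the last three equations imply (5). □

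## 4 The graph of restrictions

For $a\in K_j$ define the *restriction*
$$P|_{j,a}=\begin{cases}P(X,a)&\text{if }j=1,\\ P(a,Y)&\text{if }j\ge2.\end{cases}$$
To restrict an equation of direction $j$ at $a\in K_j$, we replace its constants by their restrictions and its unknowns by univariate polynomials. The maps $T_t$ stay the same.

**Lemma 6.** *Consider $P_1,\dots,P_s\in\mathcal P$ and an equation of direction $j$. If the equation holds, then for every $a\in K_j$ the polynomials $P_i|_{j,a}$ satisfy its restriction at $a$. If they satisfy its restriction for $4k$ distinct values $a\in K_j$, then the equation holds.*

**Proof.** Write $F[X,Y]=R_j\otimes R'$, where $R'$ is the product of the other factors. Thus $R'$ is $K_1[Y]$ for $j=1$, it is $K_2[X]$ for $j=2$, and it is $K_j[X,Y]$ for $j\ge3$. In every case both the substituted variable and the value $a$ belong to $R'$. Therefore the restriction acts only on $R'$, and it commutes with every $j$-map. It is also a ring homomorphism.

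Let $D$ be the difference of the two sides of the equation. By the above, the restricted equation says exactly that $D|_{j,a}=0$. A $j$-map does not increase the degree in the substituted variable, so $D$ has degree at most $4k-2$ in that variable. If it has $4k$ roots in the field $F$, then $D=0$. □

For each $j\in[h]$ fix distinct points $a_{1,j},\dots,a_{q,j}\in K_j$, which is possible by (1). A *view* $(g,p)$ consists of a number $g\in[q]$ and polynomials $p_{i,j}$ of degree less than $2k$, for $i\in[s]$ and $j\in[h]$. Here $p_{i,1}\in F[X]$, and $p_{i,j}\in F[Y]$ for $j\ge2$. The intended value of $p_{i,j}$ is $P_i|_{j,a_{g,j}}$.

Two views $(g,p)$ and $(g',p')$ *agree* if for all $i\in[s]$ and $j\ge2$,
$$p_{i,1}(a_{g',j})=p'_{i,j}(a_{g,1})\qquad\text{and}\qquad p'_{i,1}(a_{g,j})=p_{i,j}(a_{g',1}).\tag{6}$$

A view $(g,p)$ is a node of our graph $G$ if

- (a) it agrees with itself, and
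- (b) for every $j$, the polynomials $p_{1,j},\dots,p_{s,j}$ satisfy the restrictions at $a_{g,j}$ of all equations of direction $j$.

Two distinct nodes are adjacent if they have the same $g$ or if they do not agree.

Let $\sigma$ be a satisfying assignment, and let $P_1,\dots,P_s$ be the corresponding solution. Its restrictions give one view for each $g\in[q]$. These views agree with each other and with themselves, and they satisfy (b) by Lemma 6. Hence they form an independent set $S_\sigma$ with $q$ nodes.

**Lemma 7.** *Every independent set $S$ of $G$ with at least $4k$ nodes is contained in $S_\sigma$ for some satisfying assignment $\sigma$.*

**Proof.** The nodes of $S$ have distinct numbers $g$. Choose $S_0\subseteq S$ with $2k$ nodes, and fix $i\in[s]$. Interpolation in $Y$ gives $P_i\in\mathcal P$ such that $P_i(X,a_{g,1})=p_{i,1}$ for all $(g,p)\in S_0$.

Let $(g',p')\in S$ and $j\ge2$. By (6), the polynomials $P_i(a_{g',j},Y)$ and $p'_{i,j}$ have equal values at the $2k$ points $a_{g,1}$ that come from $S_0$. Their degrees are less than $2k$, so they are equal.

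Now let $(g,p)\in S$. For every $(g',p')\in S$ we get
$$p_{i,1}(a_{g',2})=p'_{i,2}(a_{g,1})=P_i(a_{g',2},a_{g,1}).$$
Hence $p_{i,1}=P_i(X,a_{g,1})$ as well.

Thus every node of $S$ consists of restrictions of $P_1,\dots,P_s$. By (b), each equation holds after restriction at $4k$ distinct points. By Lemma 6, the polynomials $P_1,\dots,P_s$ form a solution, and Lemma 5 gives $\sigma$. □

Together with a count of the views, these lemmas give the reduction.

**Theorem 1.** *For every $h\ge3$ there is $\beta$ such that the following holds for every fixed $k\ge1$ and all sufficiently large $m$. Given a 3-CNF formula with $m$ clauses, we can deterministically construct, in time $2^{\beta m/k}$, a graph $G$ with at most $2^{\beta m/k}$ nodes such that*

1. *if the formula is unsatisfiable, then $\iota(G)<4k$;*
2. *if it is satisfiable, then $\log\iota(G)\ge(m/k^2)^{1-1/h}$;*
3. *if it has at most one satisfying assignment, then $C(G)\le4k$.*

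**Proof.** Property 1 follows from Lemma 7, property 2 from $|S_\sigma|=q$ and (1), and property 3 from Lemmas 7 and 1.

There are $q\,|F|^{2ksh}$ views. By (1), the logarithm of this number is at most
$$r^{h-1}+4ksh\,(22r)^h=O_h(kr^h)=O_h(m/k),$$
where the hidden constants do not depend on $k$.

We find the fields $F_j$ and the maps of Lemma 3 by exhaustive search, in time $2^{O(r^2)}$. This is $2^{o(m)}$, because $h\ge3$. The equations can then be written down in time polynomial in $m$, with the $j$-maps given by their matrices on $\mathcal P$. Testing a view or a pair of views also takes polynomial time. So for large $m$ the whole construction takes time $2^{O_h(m/k)}$. □

## 5 Running time and approximation ratio

**Theorem 2.** *Assume the randomized ETH. For every $\varepsilon>0$ there are $\delta>0$ and $C_0$ such that the following holds for every $C\ge C_0$. No randomized algorithm with running time $O(n^{\delta C})$ approximates the maximum independent set with ratio $2^{(\log n)^{1-\varepsilon}}$ on all $n$-node graphs with conflict number at most $C$. This holds for unit weights, and even if only the value has to be approximated.*

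**Proof.** Choose $h\ge3$ with $1/h<\varepsilon$. Take $\beta$ from Theorem 1 and $c$ from Lemma 2. Put $\delta=c/(16\beta)$ and $k=\lfloor C/4\rfloor$. Choose $C_0$ so large that $k\ge\max\{1,2\beta/c\}$. Note that $4k\le C\le8k$.

Apply Theorem 1 to a formula with at most one satisfying assignment. In time $2^{cm/2}$ we get a graph with conflict number at most $C$ and with $\log n\le\beta m/k$. Since $k$ is fixed and $1-\varepsilon<1-1/h$, for large $m$ we have
$$\log(4k)+(\log n)^{1-\varepsilon}<(m/k^2)^{1-1/h}.$$
An algorithm with the stated ratio therefore distinguishes cases 1 and 2 of Theorem 1. Its running time is
$$O(n^{\delta C})\le O(2^{8\delta\beta m})=O(2^{cm/2}),$$
which contradicts Lemma 2. □

In particular, under the same hypothesis, there are no functions $f,g$ for which an algorithm with running time $f(C)\,n^{o(C)}$ has ratio $(\log n)^{g(C)}$.

One could hope at least to estimate the conflict number, in order to know when the slow algorithm is worth running. This is equally hard, and here the deterministic hypothesis suffices.

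**Corollary 1.** *Assume ETH. For every $\varepsilon>0$ there is $\delta>0$ such that, for every large constant $C$, no deterministic algorithm with running time $O(n^{\delta C})$ distinguishes $C(G)<C$ from $C(G)\ge2^{(\log n)^{1-\varepsilon}}$. The same holds with $\iota(G)$ in place of $C(G)$.*

**Proof.** By sparsification [15], ETH excludes deterministic time $O(2^{cm})$ for 3-SAT, for some $c>0$. Apply Theorem 1, take two copies of the graph, and join every node of one copy to every node of the other. If the formula is unsatisfiable, the independence number is less than $4k$, and hence so is the conflict number. If it is satisfiable, the graph has an induced $K_{q,q}$, so both numbers are at least $q$. The calculation in Theorem 2 completes the proof. □

## 6 Metric consistency with accepted predictions

We recall the part of the model of [7] that we need. Consecutive residues are joined by peptide bonds of length 1. An anti-parallel sheet has two strands, $x(0),\dots,x(\ell)$ and $y(\ell),\dots,y(0)$ in chain order, with $\ell$ even. It has a hydrogen bond $x(t)y(t)$ for each even $t$. The bond with $t=\ell$ has length 0, and the others have length 2. We take the subgraph $H(u)$ of a sheet $u$ to consist of its two strands and its hydrogen bonds.

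A set of sheets is *metrically consistent* if no residue is in hydrogen bonds of two of them and each of them is *rigid*. A sheet $u$ is rigid if the distances in $H(u)$ equal those in the graph of all peptide bonds and all hydrogen bonds of the set.

Following the suggestion of [7, Section 6], suppose that a consistent set $\mathcal A$ has been accepted. We are also given tentative sheets, each consistent with $\mathcal A$. The *extension problem* asks for a largest set $\mathcal T$ of tentative sheets such that $\mathcal A\cup\mathcal T$ is consistent. In its conflict graph, $u$ and $u'$ are adjacent if $\mathcal A\cup\{u,u'\}$ is inconsistent.

**Lemma 8.** *Given a graph $G$ on $[n]$, we can construct in polynomial time a chain of length $O(n^3)$, an accepted set $\mathcal A$, and tentative sheets $u_1,\dots,u_n$ of equal size, such that $\mathcal A\cup\{u_v:v\in S\}$ is metrically consistent if and only if $S$ is independent in $G$.*

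**Proof.** Sheet $u_v$ has strands $x_v$ and $y_v$ with $\ell=40n$. For each edge of $G$ we create two *links*, which are chain segments of length $16n$. We put all strands and links on one chain, with $x_v$ before $y_v$, and separate them by *spacers* of length $80n$ that have no hydrogen bonds.

For an edge $\{v,w\}$ with $v<w$, we attach the ends of its two links as follows:

- the first link to $x_w(2v-1)$ and $x_v(20n+2w-1)$;
- the second link to $x_w(40n-2v+1)$ and $y_v(20n+2w-1)$.

Each attachment is a sheet with $\ell=0$, that is, a single bond of length 0. These sheets form $\mathcal A$, and they are always rigid. They use distinct odd positions of the strands, so no residue is in bonds of two sheets.

Suppose that $S$ contains an edge $\{v,w\}$ with $v<w$. The distance in $H(u_w)$ between $x_w(2v-1)$ and $x_w(40n-2v+1)$ is at least $36n+2$. The two links and a path of length 4 in $H(u_v)$ connect these residues with length $32n+4$. Hence $u_w$ is not rigid.

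Now suppose that $S$ is independent and that $u_w$ is not rigid for some $w\in S$. Then there is a simple path that meets $H(u_w)$ only at its two ends and is shorter than their distance in $H(u_w)$. The diameter of $H(u_w)$ is at most $40n+2<48n$. So the path traverses no spacer and at most two links. It must therefore go to the strands of some neighbor $v$ by one link of the edge $\{v,w\}$, and return by the other.

As $v\notin S$, there are no bonds between $x_v$ and $y_v$. If $v<w$, the two links end on different strands of $v$, and the path does not exist. If $v>w$, the path has to follow $x_v$ from position $2w-1$ to position $40n-2w+1$, so its length exceeds $32n+36n$. Both cases give a contradiction. □

**Corollary 2.** *Assume the randomized ETH. For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for every large constant $C$. On chains of length $L$, no algorithm with running time $O(L^{\delta C})$ approximates the extension problem with ratio $2^{(\log L)^{1-\varepsilon}}$. This holds even if the conflict graph has conflict number at most $C$ and all its independent sets are consistent with $\mathcal A$.*

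**Proof.** Combine Lemma 8 with Theorem 2 for $\varepsilon/2$. Since $L=O(n^3)$, we have $(\log L)^{1-\varepsilon}\le(\log n)^{1-\varepsilon/2}$ for large $n$. It suffices to divide $\delta$ by 3 and to take $C$ large enough to absorb the time of the construction. □

## 7 Conclusions and open problems

Under the randomized ETH, the running time $n^{C+O(1)}$ of the general algorithm in [7] has the right order of exponent, and relaxing the ratio from $C$ to $2^{(\log n)^{1-\varepsilon}}$ does not change this. The $O(n^2)$ algorithms of [7] are not affected, because there the sizes of the structures reveal the elimination order. A new consistency rule therefore needs more than a bound on its conflict number to be useful, for example a fast way to find that order.

Our constant $\delta$ is exponentially small in $1/\varepsilon$, so the method does not reach polynomial ratios. It remains open whether ratio $n^\gamma$, for a fixed $\gamma>0$, also requires time $n^{\Omega(C)}$. Randomization enters only through Lemma 2, and we do not know whether Theorem 2 holds for deterministic algorithms under the deterministic ETH.

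## Appendix

### A Proof of Lemma 3

This is the construction of [9]. For every $i\ge1$, the tower of Garcia and Stichtenoth [12] contains a function field over $B$ with at least $2^i$ rational places and genus at most $2^i$. We can therefore choose a function field of genus $g\le2r$ with distinct rational places $Z_1,\dots,Z_r$.

Let $d\ge11r$ be the degree of $E$. A function field of genus $g$ has places of every degree at least $4g+3$ [17, Corollary 5.2.10]. So there is a place $Z$ of degree $d$, and we identify its residue field with $E$.

By weak approximation there is a divisor $\Delta$ of degree $r+2g-1$ whose support avoids $Z,Z_1,\dots,Z_r$. By the Riemann–Roch theorem, the spaces $\mathcal L(\Delta)$ and $\mathcal L(\Delta-\sum_iZ_i)$ have dimensions $r+g$ and $g$. Hence evaluation at $Z_1,\dots,Z_r$ maps $\mathcal L(\Delta)$ onto $B^r$. Choose a linear right inverse $x\mapsto f_x$ and put $\varphi(x)=f_x(Z)$.

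Since $\deg(2\Delta)<10r<d$, evaluation at $Z$ is injective on $\mathcal L(2\Delta)$. We can thus define
$$\psi(f(Z))=(f(Z_1),\dots,f(Z_r))\qquad\text{for }f\in\mathcal L(2\Delta),$$
and extend $\psi$ linearly to $E$. Taking $f=f_xf_y$ gives $\psi(\varphi(x)\varphi(y))=x*y$. □

### B Proof of Lemma 4

We show by induction on $h$ that the factors can be chosen to change the coordinates $1,2,\dots,h,\dots,2,1$, in this order. The case $h=1$ is trivial.

Let $J=I_2\times\dots\times I_h$. Form a bipartite multigraph on two copies of $J$. For every element of $I_1\times J$ it has one edge, from the $J$-part of that element to the $J$-part of its image. This multigraph is $|I_1|$-regular. By König's theorem it has a proper edge coloring with color set $I_1$, which can be found in polynomial time.

We move each element in three stages. First we replace its first coordinate by its color. Next we replace its $J$-part by that of its image. Finally we replace the first coordinate by that of its image. Each stage is a permutation, because the coloring is proper.

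For each value of the first coordinate, the middle stage is a permutation of $J$. By induction all these permutations decompose along the same sequence of $2h-3$ coordinates, so they can be performed simultaneously. This gives $2h-1$ factors in total. □
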